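# A Short Proof for the Robustness of MAP Inference in Selective Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selective Sum-Product Networks (SPNs) are probabilistic models in which Maximum-A-Posteriori (MAP) inference takes linear time. When their weights vary over local credal sets, one may ask by what factor another configuration can beat a given MAP configuration. Villanueva Llerena and Mauá showed that, in tree-shaped networks, a linear-time recursion computes this factor. We give a simpler proof of their theorem. The ratio between the probabilities of two configurations has one factor per sum node, and a single unnormalized weight vector gives every such factor its worst-case value. Their recursion is then ordinary Max-Product on this vector, up to a division. The reweighting does not require a tree, so it also yields an exact linear-time robustness test for multiply-connected networks, a case their paper left open.

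**Keywords:** Sum-product networks, credal sets, MAP inference, global sensitivity analysis.

## 1. Introduction

Sum-Product Networks (SPNs) encode probability distributions as circuits of weighted sums and products [9]. Finding a most probable, or MAP, configuration is NP-hard for general SPNs [3]. For *selective* SPNs it takes one pass of the Max-Product algorithm [8]. Since the weights are usually estimated from data, it is natural to ask whether the answer survives a change in the weights.

Chan and Darwiche [1] studied this question for changes to a single parameter of a Bayesian network. De Bock, de Campos and Antonucci [4] allowed all parameters of a graphical model to change at once, and Detavernier and De Bock [5] recently treated naive Bayes classifiers and generative forests. For SPNs, simultaneous changes are described by the *credal SPNs* of Mauá et al. [7], in which the weight vector $\mathbf w$ ranges over a product $\mathscr C$ of local sets.

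The main theorem of Villanueva Llerena and Mauá [11, Theorem 2] states that, for a tree-shaped selective credal SPN, evidence $\mathbf e$ and configuration $\mathbf x^*$, a certain recursion computes

$$R=\max_{\mathbf x}\max_{\mathbf w\in\mathscr C}\frac{\mathtt S_{\mathbf w}(\mathbf x,\mathbf e)}{\mathtt S_{\mathbf w}(\mathbf x^*,\mathbf e)}$$

in linear time. Their proof combines three results about optimizing over the weights of a sub-network: one for the probability of $\mathbf x^*$, taken from [7], one for the upper MAP value, proved by induction, and one for the ratio, proved by a further induction. Mattei et al. [6] adapted the method to credal sentential decision diagrams, where it is exact for singly connected circuits and conservative otherwise. The topic is also pursued in [10, 12]; we have not compared our argument with the full texts of those two works.

Here we replace all three results by one identity, whose proof maximizes a product factor by factor. The only other ingredients are two standard facts about precise selective SPNs, which we prove in a few lines each.

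The idea of building one worst-case model from local maximizations of ratios is due to De Bock et al. [4]. A similar device is used for regret under interval costs [13]. In a graphical model every factor occurs in the probability of every configuration, whereas a sum node may occur in only the numerator or only the denominator of the ratio. Our contribution is a choice of weights that covers these cases together, and the observation that it reduces the recursion of [11] to Max-Product.

Sections 2 to 4 give the definitions and the two standard facts. Section 5 contains the proof, followed by the extension to multiply-connected networks. Section 6 works through an example, and Section 7 concludes.

## 2. Notation

All variables take finitely many values. They are divided into query variables $\mathbf X$ and evidence variables $\mathbf E$. The evidence $\mathbf e$ is fixed throughout, so we abbreviate $\mathtt S(\mathbf x,\mathbf e)$ to $\mathtt S(\mathbf x)$. The indicator of $X_m=v$ is $\lambda_{m,v}$. In a network $\mathtt S$, the root is $r$, the set of children of node $i$ is $ch(i)$, and the number of nodes and arcs is $|\mathtt S|$. Running times count arithmetic operations and comparisons.

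## 3. Selective Sum-Product Networks

An SPN is a rooted acyclic directed graph whose leaves are indicators and whose other nodes are sums or products. Each arc $i\to j$ out of a sum node carries a weight $u_{ij}\ge0$; for now, weights need not be normalized. The value $\mathtt S^i_{\mathbf u}(\mathbf x)$ of node $i$ is the value of its indicator at a leaf, $\prod_{j\in ch(i)}\mathtt S^j_{\mathbf u}(\mathbf x)$ at a product, and $\sum_{j\in ch(i)}u_{ij}\mathtt S^j_{\mathbf u}(\mathbf x)$ at a sum. We put $\mathtt S_{\mathbf u}=\mathtt S^r_{\mathbf u}$.

The *scope* of a node is the set of variables occurring at or below it. As usual, we require equal scopes among the children of a sum (completeness) and disjoint scopes among the children of a product (decomposition).

Call $i$ *active* at $\mathbf x$ if $\mathtt S^i_{\mathbf u}(\mathbf x)>0$ for strictly positive $\mathbf u$. This value is a polynomial in $\mathbf u$ with non-negative coefficients. Hence the choice of positive $\mathbf u$ is irrelevant, and an inactive node has value zero under all weights. The network is *selective* if no sum node ever has two active children.

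Suppose that the root of a selective network is active at $\mathbf x$. Starting there, follow every arc out of a product node and the arc to the active child out of a sum node. This traces the *calculation tree* $\mathtt T(\mathbf x)$ [1, 8]. No node is reached twice: two paths to it would part at a product node, and two children of that product would then have overlapping scopes. All leaves reached have value one, so expanding the evaluation gives, for every $\mathbf u\ge0$,

$$\mathtt S_{\mathbf u}(\mathbf x)=\prod_{\substack{i\to j\,\in\,\mathtt T(\mathbf x)\\ i\text{ a sum node}}}u_{ij}. \tag{1}$$

### 3.1. Maximum-A-Posteriori Inference

A leaf is *consistent* unless its indicator contradicts $\mathbf e$. The Max-Product algorithm [1, 2, 8] computes

$$P^i=\begin{cases}1\ \text{ or }\ 0&\text{at a consistent or an inconsistent leaf, respectively,}\\ \prod_{j\in ch(i)}P^j&\text{at a product node,}\\ \max_{j\in ch(i)}u_{ij}P^j&\text{at a sum node.}\end{cases}\tag{2}$$

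In a selective network $P^i=\max_{\mathbf x}\mathtt S^i_{\mathbf u}(\mathbf x)$, because these maxima satisfy (2). This is clear at a leaf. At a product, the factors are non-negative and depend on disjoint sets of variables. At a sum, at most one term is nonzero, so the sum equals its largest term, and the maxima over $\mathbf x$ and $j$ commute.

## 4. Credal Sum-Product Networks

A *credal SPN* (CSPN) is a family $\{\mathtt S_{\mathbf w}:\mathbf w\in\mathscr C\}$ of SPNs on one graph [7]. Here $\mathscr C=\prod_i\mathscr C_i$, where $\mathscr C_i$ is a nonempty polytope of probability vectors $\mathbf w_i=(w_{ij})_{j\in ch(i)}$ for the sum node $i$. Maxima and minima over $\mathbf w_i$ always range over $\mathscr C_i$.

We assume that the graph is selective. This covers the case where each member $\mathtt S_{\mathbf w}$ is only known to have at most one nonzero child per sum node. Indeed, arcs whose weight vanishes throughout $\mathscr C$ contribute only zero terms and can be discarded. By convexity, $\mathscr C$ then contains a strictly positive vector, and the assumption on that member is our definition of selectivity.

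For running times we adopt the assumption of [11] that the local optimizations at a sum node take time linear in its number of children. These are the optimizations of $w_{ij}$ and of $w_{ij}/w_{ik}$ over $\mathscr C_i$, for the children $j$ and one fixed child $k$.

## 5. Robustness of MAP Inferences in SPNs

Fix $\mathbf x^*$ with $\mathtt S_{\mathbf w}(\mathbf x^*)>0$ for all $\mathbf w\in\mathscr C$, as is needed for $R$ to be defined. Write $\mathtt T^*=\mathtt T(\mathbf x^*)$. Whenever $i$ is a sum node of $\mathtt T^*$, the letter $k$ denotes its child in $\mathtt T^*$. By (1), $w_{ik}>0$ throughout $\mathscr C_i$.

### 5.1. A Worst-Case Network

Define weights $\mathbf a$ at each sum node $i$ by

$$\begin{aligned}
a_{ij}&=\max_{\mathbf w_i}w_{ij}&&\text{if }i\notin\mathtt T^*,\\
a_{ik}&=\min_{\mathbf w_i}w_{ik},\qquad a_{ij}=a_{ik}\max_{\mathbf w_i}\frac{w_{ij}}{w_{ik}}\quad(j\ne k)&&\text{if }i\in\mathtt T^*.
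\end{aligned}\tag{3}$$

In general $\mathbf a$ is not normalized, and so lies outside $\mathscr C$. Nevertheless, it gives the exact worst case for every competitor of $\mathbf x^*$ at once.

**Theorem 1** *In a selective CSPN, every configuration $\mathbf x$ satisfies*

$$\max_{\mathbf w\in\mathscr C}\frac{\mathtt S_{\mathbf w}(\mathbf x)}{\mathtt S_{\mathbf w}(\mathbf x^*)}=\frac{\mathtt S_{\mathbf a}(\mathbf x)}{\mathtt S_{\mathbf a}(\mathbf x^*)}.$$

**Proof** If the root is inactive at $\mathbf x$, both sides vanish. Otherwise, apply (1) to the numerator and the denominator. Each calculation tree has at most one arc out of a sum node $i$, so $i$ contributes to the ratio the factor

$$w_{ij},\qquad \frac1{w_{ik}},\qquad \frac{w_{ij}}{w_{ik}}\qquad\text{or}\qquad1,$$

according as it lies in $\mathtt T(\mathbf x)$ only, in $\mathtt T^*$ only, in both (possibly with $j=k$), or in neither. These factors are non-negative and the vectors $\mathbf w_i$ vary independently, so the maximum of the product is the product of the maxima. By (3), the maximum of each factor equals its value at $\mathbf a$. ■

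### 5.2. Tree-Shaped Networks

The algorithm of [11] computes the following quantities from the leaves upward, with $j$ ranging over $ch(i)$. It needs $L^i$ and $V^i$ only for $i\in\mathtt T^*$.

| | leaf | product node | sum node |
|---|---|---|---|
| $M^i$ | $1$ if consistent, else $0$ | $\prod_jM^j$ | $\max_j\,(\max_{\mathbf w_i}w_{ij})\,M^j$ |
| $L^i$ | $1$ | $\prod_jL^j$ | $(\min_{\mathbf w_i}w_{ik})\,L^k$ |
| $V^i$ | $1$ | $\prod_jV^j$ | $\max\{V^k,\ \max_{j\ne k}U^j\}$ |

In the last entry an empty maximum is zero, and

$$U^j=\max_{\mathbf w_i}\frac{w_{ij}M^j}{w_{ik}L^k}.$$

In [11, Equation (3)], the rule for $L^i$ is written as a sum over all children, of which only $k$ contributes. That rule is printed with a maximum, but the proof in [11] uses the minimum, as we do. Section 6 shows that the minimum is necessary.

**Theorem 2 (Villanueva Llerena and Mauá [11])** *In a tree-shaped selective CSPN,*

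$$V^r=\max_{\mathbf x}\max_{\mathbf w\in\mathscr C}\frac{\mathtt S_{\mathbf w}(\mathbf x)}{\mathtt S_{\mathbf w}(\mathbf x^*)}.$$

*If the local optimizations take linear time, then $V^r$ is computed in $O(|\mathtt S|)$ time.*

**Proof** Let $P^i$ be the Max-Product values (2) for the weights $\mathbf a$. By (3), $L^i=a_{ik}L^k$ at the sum nodes of $\mathtt T^*$. Hence every $L^i$ is positive, and $L^r=\mathtt S_{\mathbf a}(\mathbf x^*)$ by (1). By Theorem 1, the desired maximum is $P^r/L^r$. It therefore suffices to check that $P^i/L^i$ satisfies the recursion defining $V^i$ on $\mathtt T^*$.

This is immediate at leaves and product nodes. Let $i$ be a sum node and $j\ne k$ a child. As the network is a tree, the sub-network at $j$ is disjoint from $\mathtt T^*$. On that sub-network the recursions for $P$ and $M$ coincide by (3), so $P^j=M^j$. Thus $a_{ij}P^j/(a_{ik}L^k)=U^j$, again by (3), and

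$$\frac{P^i}{L^i}=\max_{j\in ch(i)}\frac{a_{ij}P^j}{a_{ik}L^k}=\max\Big\{\frac{P^k}{L^k},\ \max_{j\ne k}U^j\Big\},$$

as required.

One evaluation of the network finds $\mathtt T^*$. After that, the table costs $O(1+|ch(i)|)$ at node $i$, for a total of $O(|\mathtt S|)$. ■

### 5.3. Multiply-Connected Networks

The proof of the main theorem is now complete. It used the tree shape only to identify $P^j$ with $M^j$, so running Max-Product directly on $\mathbf a$ removes that restriction.

The same pass also detects ties. Following [11], call $\mathbf x^*$ *robust* if it is the only maximizer of $\mathtt S_{\mathbf w}$ for every $\mathbf w\in\mathscr C$. The value $R$ alone does not decide this, since $R=1$ says only that $\mathbf x^*$ is always among the maximizers.

**Corollary 3** *In any selective CSPN, let $P^i$ be the Max-Product values for $\mathbf a$. Then $R=P^r/\mathtt S_{\mathbf a}(\mathbf x^*)$, and $\mathbf x^*$ is robust if and only if*

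$$a_{ij}P^j<a_{ik}P^k\qquad\text{for all sum nodes }i\in\mathtt T^*\text{ and all }j\in ch(i)\setminus\{k\}.\tag{4}$$

*If the local optimizations take linear time, then computing $R$ and deciding robustness take $O(|\mathtt S|)$ time.*

**Proof** Theorem 1 gives the formula for $R$. It also shows that $\mathbf x^*$ is robust exactly when it is the only maximizer of $\mathtt S_{\mathbf a}$.

Call $i\in\mathtt T^*$ *strict* if the restriction of $\mathbf x^*$ to the query variables in its scope is the only maximizer of $\mathtt S^i_{\mathbf a}$. Note that $P^i\ge\mathtt S^i_{\mathbf a}(\mathbf x^*)>0$ on $\mathtt T^*$. Every leaf of $\mathtt T^*$ is strict. A product node is strict exactly when all its children are, since they have disjoint scopes and positive maxima.

The maximizers at a sum node $i$ are the maximizers of those children $j$ with $a_{ij}P^j=P^i$. Every child other than $k$ vanishes at $\mathbf x^*$. Hence $i$ is strict exactly when $k$ is strict and is the only child attaining $P^i$. Unfolding these equivalences shows that the root is strict exactly when (4) holds.

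Finding $\mathtt T^*$ and evaluating (1)–(4) take linear time. ■

## 6. An Example

Take two binary variables, no evidence, and $\mathbf x^*=(0,0)$. Let $B_\theta=\theta\lambda_{1,0}+(1-\theta)\lambda_{1,1}$, and consider the tree-shaped CSPN

$$\mathtt S=0.6\,\lambda_{0,0}B_\theta+0.4\,\lambda_{0,1}B_{\theta'},\qquad\theta,\theta'\in[0.55,\,0.9].$$

Equation (3) keeps the root weights, and assigns $(0.55,0.45)$ to $B_\theta$ and $(0.9,0.45)$ to $B_{\theta'}$. At $(0,0),(0,1),(1,0),(1,1)$, the values of $\mathtt S_{\mathbf a}$ are $0.33,\ 0.27,\ 0.36,\ 0.18$. Hence $R=V^r=12/11$. If $L$ were defined with a maximum, the term $U^j$ at the root would be $0.36/0.54$, giving the incorrect value $V^r=1$.

Now merge $B_\theta$ and $B_{\theta'}$ into one shared node. The values of $\mathtt S_{\mathbf a}$ become $0.33,\ 0.27,\ 0.22,\ 0.18$, so $R=1$ and $\mathbf x^*$ is robust. The recursion of Section 5.2 still returns $12/11$, because it lets the shared weight take different values in the numerator and the denominator.

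## 7. Conclusion

Robustness of a MAP configuration in a selective credal SPN reduces to ordinary MAP inference in one reweighted copy of the network. This gives a short proof of the theorem of Villanueva Llerena and Mauá, with the same algorithm, local credal sets and running time. It also answers the question in [11] about multiply-connected selective networks: under the same assumption on local optimizations, robustness can be decided exactly in linear time.
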